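# Write-and-f-array without CAS: limited-use fetch-and-add from test-and-set in polylogarithmic steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Obryk's write-and-f-array atomically writes one element of an array and returns an aggregate of all its elements. It yields a fetch-and-add object with polylogarithmic step complexity. That construction and its relatives use CAS or LL/SC, although fetch-and-add has consensus number 2. The known constructions from test-and-set take a number of steps at least linear in the number $P$ of threads, even if every thread performs one operation.

We give the following deterministic, wait-free, linearizable implementations from read/write registers and test-and-set bits:

- A fetch-and-add object on $w$-bit values that supports $M\ge P$ operations. It has $O(\log^4 M)$ worst-case step complexity and uses $M^{O(1)}$ base objects of $O(w+\log M)$ bits.
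- A single-writer write-and-f-array, for any $f$, that uses unboundedly many base objects and registers of unbounded size. An operation costs one update and one scan of an ordinary snapshot object, plus $O(\log^4 P)$ steps.

For polynomially many operations, both are exponential improvements. For executions of arbitrary length, the second gives either amortized step complexity polylogarithmic in $P$ or the optimal worst-case step complexity $O(P)$. The first also gives a randomized $M$-operation fetch-and-add from registers alone, with $O(\log^4 M)$ expected steps against a strong adversary.

# 1 Introduction

The consensus hierarchy [19] tells us how strong a primitive must be for an object to have a wait-free implementation. It does not tell us whether a stronger primitive is needed to make the implementation fast. Fetch-and-add is a basic example. It can be built from test-and-set, but its fast implementations use primitives that solve consensus among all threads. This work shows that test-and-set suffices for polylogarithmic step complexity when the number of operations is polynomial, or when the cost is amortized and registers may be large.

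## 1.1 Concurrent Objects

There are $P\ge2$ asynchronous threads with identifiers $1,\dots,P$. They communicate through two kinds of base objects. A *register* can be read and written by any thread. A *test-and-set bit* has one operation; the first caller wins and all later callers lose. A *step* is one access to a base object. Local computation is not counted.

## 1.2 Serialization and Wait-freedom

An implementation *serializes*, or is *linearizable* [20], if the calls of each execution can be put in an order that respects real time and explains their return values. It is *wait-free* if every call finishes in a finite number of its own steps.

We treat subobjects that serialize as atomic. A finite execution of a wait-free implementation can be extended, without new calls, to one in which every call has returned. We therefore reason about such *complete* executions.

## 1.3 Snapshots

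A single-writer snapshot object [2] is an array in which thread $i$ can *update* element $i$ and any thread can *scan* all elements. The single-writer write-and-f-array of Obryk [1] joins an update and an aggregate query into one atomic operation:

```
var T : array[1..P]
function write-and-f_i(v)
    T[i] ← v
    return f(T[1], ..., T[P])
function read()
    return f(T[1], ..., T[P])
```

If $f$ returns the whole array, this is write-and-snapshot [3]. If $f$ is addition, it implements fetch-and-add, which adds its argument to a shared value and returns the previous value.

With strong primitives these objects are fast. Ellen, Ramachandran and Woelfel [17] implement fetch-and-increment in $O(\log^2P)$ steps. Obryk obtains $O(\log^3P)$ steps and $O(P\log P)$ memory for associative $f$, using CAS. Ellen and Woelfel [18] implement fetch-and-add in $O(\log P)$ steps from LL/SC, matching Jayanti's lower bound [22]. In these constructions many threads agree on the successive contents of a tree node. Test-and-set cannot provide such agreement.

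Afek, Weisberger and Weisman [3, 4] showed that write-and-snapshot and fetch-and-add can nevertheless be built from test-and-set. Their constructions take at least linearly many steps. Aspnes [7] points out this gap and leaves open whether objects of consensus number 2 can match the LL/SC bounds.

Fast limited-use implementations are known for fetch-and-increment [5] and one-bit swap [8]. Recently, Dhulipala, Kripner and Žužić [16] obtained $O(P)$ steps for readable fetch-and-increment and for queues. A fetch-and-increment call only has to learn *how many* calls precede it. The result of a fetch-and-add call depends on *which* calls precede it, including calls that have stalled without revealing their position. We know of no earlier $o(P)$ bound for fetch-and-add or write-and-snapshot from test-and-set, even with one operation per thread and unbounded registers.

We prove two main results.

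- **Theorem 2.** With unbounded registers and memory, a single-writer write-and-f-array costs only $O(\log^4P)$ more steps per operation than a snapshot update and scan.
- **Theorem 3.** A $w$-bit fetch-and-add object for $M\ge P$ operations can be implemented with $O(\log^4M)$ steps, registers of $O(w+\log M)$ bits, and $M^{O(1)}$ memory.

Some limit on use, or amortization, is necessary. Over executions of unrestricted length, fetch-and-add from registers and test-and-set needs $P-1$ steps in the worst case [23]. Bounded thread identifiers matter as well, since deterministic adaptive algorithms for an unbounded name space face a linear lower bound [6]. Unlike [1], we make no attempt to save memory.

The new ingredient is the *split object* of Section 3. It divides its callers into a lower and an upper group that can be ordered independently, and it reduces the uncertainty in each group by a constant factor. No caller has to learn the division. The recursion on set sizes resembles the classifier tree of Attiya and Rachman [12]. That tree produces comparable views, whereas we need views that are exactly the prefixes of one order. Our recursion also reverses direction, as the renaming algorithm of Borowsky and Gafni [15] does.

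# 2 The Helper Objects

In Sections 2 and 3, $U$ is a finite ground set and $K\ge2$ is an integer. Each call is made on behalf of an element $x\in U$. The elements that use an object have distinct *labels* in $\{1,\dots,K\}$, and each knows its own label. We write $B+x$ for $B\cup\{x\}$, $B-x$ for $B\setminus\{x\}$, and $\overline B$ for $U\setminus B$. Until Section 5, a register may hold a whole set.

We use two known objects. Both have wait-free linearizable implementations from $K^{O(1)}$ one-bit registers.

- A *max register* over $\{0,\dots,K\}$ returns the largest value written so far, initially 0. Its operations take $O(\log K)$ steps [9].
- A *max array* is a pair of such max registers with an atomic scan of both. Its operations take $O(\log^2K)$ steps [10].

The three objects built in this section are adaptations of known ones.

## 2.1 The Chain Register

Suppose that all sets written to an object are comparable by inclusion and have sizes in $(l,r]$, where $r-l\le K$. A *chain register* returns the largest set written so far, or $\emptyset$ if there is none.

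To write $B$, store it in a register $D[|B|]$ and then write $|B|-l$ to a max register. To read, read the max register and look up the corresponding entry of $D$. Comparable sets of equal size are equal, so both operations serialize at their access to the max register. They take $O(\log K)$ steps. Nested views are published in this way in [10, 16].

Writing $r+1-|B|$ instead gives a *min chain register*, which returns the smallest set written so far.

## 2.2 The Quota Object

A *quota object* with parameter $m\ge1$ has one operation, `enter`, which each element calls at most once. The first $m$ calls return true and the rest return false. We use the construction of Alistarh et al. [5].

Take a sorting network with $K$ wires and depth $O(\log^2K)$ [14], and place a test-and-set bit at each comparator. A caller first reads a flag and returns false if it is set. Otherwise it traverses the network from the wire given by its label. At each comparator it takes the minimum output if it wins the bit, and the maximum output if it loses. If it leaves on one of the first $m$ wires, it returns true. Otherwise it sets the flag and returns false.

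**Lemma 1.** The quota object serializes and takes $O(\log^2K)$ steps.

*Proof.* Give a wire segment the value 0 if some call traverses it, and 1 otherwise. Every comparator acts correctly on these values. Hence, if $c$ calls enter the network, they leave on wires $1,\dots,c$. So at most $m$ calls return true, and exactly $m$ do if any call returns false.

A call that returns true found the flag unset, so it was invoked before any call returned false. We can therefore serialize the true calls first and the false calls afterwards, each group in order of invocation. ∎

## 2.3 The Floor Object

The *floor object* has the following specification. Each element inserts at most once.

```
var F : set, initially U
function insert(x, B)
    F ← F ∩ (B − x)
function scan()
    return F
```

We implement it with the snapshot tree of Aspnes, Attiya, Censor-Hillel and Ellen [10]. Take a balanced binary tree with one leaf per label. Each node $u$ has a table $\mathit{Tab}_u[0..K]$ of *versions*, where version 0 holds the set $U$. Each inner node $v$ has children $v0,v1$ and a max array $A_v$. There is also one max register $R$.

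```
function insert(x, B)
    u ← the leaf of x;  c ← 1
    Tab_u[1] ← (set: B − x)
    while u is not the root
        v ← parent of u
        write c to the component of A_v that belongs to u
        (c0, c1) ← A_v.scan();  c ← c0 + c1
        Tab_v[c] ← (c0, c1, set: Tab_v0[c0].set ∩ Tab_v1[c1].set)
        u ← v
    R.write(c)
function scan()
    return Tab_root[R.read()].set
```

**Lemma 2.** The floor object serializes. An insertion takes $O(\log^3K)$ steps and a scan takes $O(\log K)$ steps.

*Proof.* A table entry is written before its index is passed upward, so every entry that is read is defined. We claim, by induction on the height of $u$, that:

- each version $c$ created at $u$ describes a fixed collection $I_u(c)$ of exactly $c$ insertions that have already been invoked;
- these collections grow with $c$;
- the version computed by an insertion contains that insertion.

The claim is clear at a leaf. At an inner node $v$, the results of scans of $A_v$ are ordered componentwise. Thus $c$ determines $(c_0,c_1)$, and both components are nondecreasing in $c$. The claim follows with $I_v(c)=I_{v0}(c_0)\cup I_{v1}(c_1)$. The set stored with a version is the intersection of the sets $B-x$ over its insertions.

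Serialize a scan at its read of $R$. Serialize an insertion at the first moment when $R$ holds a version containing it. This moment is after its invocation and no later than its own write to $R$. Every scan then returns the specified set. An insertion spends $O(\log^2K)$ steps on each of $O(\log K)$ levels. ∎

# 3 The Order Object

A *pair* is an element $x$ together with a set $B\ni x$. We think of it as a tentative claim that exactly the elements of $B-x$ precede $x$. Define a strict partial order on pairs by
$$(p,A)\prec(q,B)\iff A\subseteq B-q .$$

A *family* $\mathcal F$ is a collection of pairs $(x,B_x)$ with distinct elements $x$. For a nonempty family, let
$$\operatorname{lo}(\mathcal F)=\bigcap_x(B_x-x),\qquad \operatorname{hi}(\mathcal F)=\bigcup_xB_x .$$
We use three more terms.

- $\mathcal F$ is *nested* if the sets $B_x$ are comparable by inclusion.
- $\mathcal F$ *fits* $(l,r)$ if it is empty, or if $|\operatorname{lo}(\mathcal F)|\ge l$ and $|\operatorname{hi}(\mathcal F)|\le r$. In that case every $|B_x|$ lies in $(l,r]$.
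- A pair $(x,S)$ *lies within* $\mathcal F$ if $\operatorname{lo}(\mathcal F)\subseteq S-x$ and $S\subseteq\operatorname{hi}(\mathcal F)$.

The set $\operatorname{hi}(\mathcal F)\setminus\operatorname{lo}(\mathcal F)$ consists of the elements of the family's pairs and of all elements on which their claims differ. The *width* $r-l$ bounds its size and will be our measure of progress. Our goal is to turn a family into one that lies within it and is totally ordered by $\prec$.

## 3.1 Splitting

A *split object* has parameters $l,r$ with $2\le r-l\le K$. Put
$$m=\lfloor(r-l+1)/3\rfloor\ge1 .$$
The arguments of its calls must form a nested family $\mathcal F$ that fits $(l,r)$. We refer to the sets of $\mathcal F$ as *input sets*.

```
var Top, Small : chain register
var Least      : min chain register
var Floor      : floor object
var Quota      : quota object with parameter m
var Closed     : register, initially false

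function split(x, B)
 1   Top.write(B);  V ← Top.read()
 2   Floor.insert(x, V)
 3   if |V| ≤ r − m then Small.write(V)
 4   if x ∈ Small.read() then return (lower, Floor.scan())
 5   if not Closed.read() then
 6       Least.write(V)
 7       if Quota.enter() then return (upper, Top.read())
 8       Closed.write(true)
 9   if x ∈ Least.read() then return (lower, Floor.scan())
10   return (upper, Top.read())
```

Informally, an element found in a small set goes down, and an element missing from a large set goes up. The quota sends at most $m$ further elements up. If the quota is never exceeded, the lower group stays inside a small set. If it is exceeded, the lower group loses $m$ elements.

Write $V_x$ for the set that $x$ reads in line 1. It is an input set containing $B_x$. (Replacing $B_x$ by $V_x$ is needed only in Section 5.) Write $F_p$ for the set returned to a lower call $p$, and $T_q$ for the set returned to an upper call $q$. Their *output pairs* are $(p,F_p+p)$ and $(q,T_q)$. A call is a *winner* if it returns in line 7, and is *late* if it reaches line 9.

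**Observation 1.** The sets $T_q$ are comparable, and so are the sets $F_p$. We have $q\in T_q$ and $p\notin F_p$, and every output pair lies within $\mathcal F$.

Indeed, $T_q$ is an input set containing $V_q$. The value of Floor only shrinks. Finally, $F_p$ is an intersection of sets $V_y-y\supseteq B_y-y$, one of which is $V_p-p$.

**Observation 2.** A call $x$ that gets past line 4 has $|V_x|>r-m$.

Otherwise it would have written $V_x$ to Small and then read a superset of $V_x$.

**Lemma 3.** Suppose some call is late, and let $\tau$ be the time of the first write to Closed. Then:

1. every late call executes line 9 after $\tau$;
2. there are exactly $m$ winners, and each executes line 6 before $\tau$;
3. every call that ever executes line 6 executes line 2 before $\tau$.

*Proof.* A late call has either written true to Closed or read true from it. This shows that $\tau$ exists and gives (1). The call that writes at time $\tau$ has been refused by Quota, so $m$ calls were accepted earlier. This gives (2). A call that executes line 6 read false in line 5, necessarily before $\tau$. This gives (3). ∎

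**Lemma 4.** If $p$ is lower and $q$ is upper, then $F_p+p\subseteq T_q-q$.

*Proof.* Let $Z$ be the set that $p$ read in the test that sent it down, in line 4 or line 9. Then $p\in Z$. The call that wrote $Z$ had already inserted it into Floor. Hence
$$F_p+p\subseteq Z. \tag{1}$$

We first show that $Z\subseteq T_q$. If $p$ returned in line 4, then $|Z|\le r-m<|V_q|$ by Observation 2, so $Z\subseteq V_q\subseteq T_q$. If $p$ returned in line 9, then $Z\subseteq V_z$ for every winner $z$, by Lemma 3(1) and 3(2). This settles the case where $q$ is a winner. Otherwise $q$ is late and makes its final read of Top after $\tau$. By then Top contains $V_z$ for every winner $z$, so again $Z\subseteq T_q$.

It remains to show that $q\notin F_p$. This is immediate if $q$ inserts into Floor before $p$ scans it. So suppose that $q$ executes line 2 after that scan.

- If $p$ returned in line 4, then $q$ later reads a superset of $Z$ from Small. Since $q$ is upper, it is not in that set. By (1), $q\notin F_p$.
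- If $p$ returned in line 9, its scan came after $\tau$. Thus $q$ finds Closed set and returns in line 10. It is therefore missing from the set that it read from Least. That set is $V_z$ for some $z$ that executed line 6. By Lemma 3(3), $z$ inserted $V_z$ before $\tau$, and hence before the scan by $p$. So $F_p\subseteq V_z$ and $q\notin F_p$. ∎

**Lemma 5.** The lower output pairs fit $(l,r-m)$. The upper output pairs fit $(l+m,r)$.

*Proof.* Both families fit $(l,r)$ by Observation 1, so one bound remains for each.

Consider the lower pairs. If no call is late, all lower calls return in line 4. By (1), all sets $F_p+p$ are then contained in the largest set written to Small, whose size is at most $r-m$. If some call is late, there are $m$ winners. They belong to $\operatorname{hi}(\mathcal F)$, and by Lemma 4 none of them belongs to any $F_p+p$. In both cases the union of the sets $F_p+p$ has size at most $r-m$.

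Now suppose there is an upper call. Let $V^*$ be the smallest input set of size greater than $r-m$. By Observation 2 it exists, and it is contained in every $T_q$ and in every set written to Least. An upper call that is not a winner is missing from a set written to Least, so it is missing from $V^*$. Therefore $\bigcap_q(T_q-q)$ contains all of $V^*$ except at most $m$ winners. Its size is at least
$$(r-m+1)-m\ \ge\ l+m,$$
because $3m\le r-l+1$. ∎

## 3.2 The Recursion

The upper output pairs are nested, so they can be split again. The lower output pairs need not be nested, but they become so after a reflection.

Define the *mirror image* of $(x,B)$ to be $(x,\overline B+x)$. Mirroring is an involution. It reverses $\prec$, since $A\subseteq B-q$ is equivalent to $\overline B+q\subseteq\overline A$. The mirror image $\mathcal F^*$ of a nonempty family satisfies
$$\operatorname{lo}(\mathcal F^*)=\overline{\operatorname{hi}(\mathcal F)},\qquad \operatorname{hi}(\mathcal F^*)=\overline{\operatorname{lo}(\mathcal F)} .$$
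In particular, mirroring preserves the relation "lies within". The mirror images of the lower output pairs are $(p,\overline{F_p})$, and these are nested.

An *order object* with parameters $(l,r)$ has no shared state if $r-l=1$. Otherwise it has the three components below.

```
var Split : split object (l, r)
var Up    : order object (l + m, r)
var Down  : order object (|U| − r + m, |U| − l)

function order(x, B)
    if r − l = 1 then return B
    (side, C) ← Split.split(x, B)
    if side = upper then return Up.order(x, C)
    S ← Down.order(x, U \ C)
    return (U \ S) + x
```

**Lemma 6.** Suppose the arguments form a nested family $\mathcal F$ that fits $(l,r)$, and let $S_x$ be the set returned to $x$. Then $x\in S_x$, and the pairs $(x,S_x)$ lie within $\mathcal F$ and are totally ordered by $\prec$.

*Proof.* We use induction on $r-l$. Every caller belongs to $\operatorname{hi}(\mathcal F)\setminus\operatorname{lo}(\mathcal F)$. If $r-l=1$, there is thus at most one caller, and the claim holds.

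Otherwise, Observation 1 and Lemma 5 show that Up and Down receive nested families that fit their parameters. Apply the induction hypothesis to both, and mirror the results of Down. Within each group, the final pairs are totally ordered and lie within that group's family of output pairs of Split. By Observation 1, they also lie within $\mathcal F$.

Finally, let $p$ be lower and $q$ upper. By Lemma 4,
$$S_p\ \subseteq\bigcup_{p'\text{ lower}}(F_{p'}+p')\ \subseteq\bigcap_{q'\text{ upper}}(T_{q'}-q')\ \subseteq\ S_q-q .\qquad∎$$

To remove the assumption that the arguments are nested, we put one more floor object, Init, in front of the order object.

```
function sort(x, B)
    Init.insert(x, (U \ B) + x)
    return order(x, U \ Init.scan())
```

**Theorem 1.** Let $1\le r-l\le K$, and suppose the arguments of `sort` form a family that fits $(l,r)$. Each call returns a set $S_x\ni x$ in $O(\log^4K)$ steps. The pairs $(x,S_x)$ are totally ordered by $\prec$. Each lies within the family of arguments submitted before its call returned.

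*Proof.* The set that $x$ passes to `order` is the union of the sets $B_y$ over all $y$ that inserted into Init before its scan, including $x$ itself. These pairs are nested and lie within the family of arguments, so Lemma 6 applies. For the last assertion, cut the execution when $x$ returns, complete the pending calls, and apply the same argument to the resulting execution.

For $k=r-l\ge2$ we have $\lfloor(k+1)/3\rfloor\ge k/4$. Hence the recursion has depth at most $\log_{4/3}K$. Each level performs a constant number of operations on the helper objects, which costs $O(\log^3K)$ steps. ∎

The next lemma turns such pairs into a serialization order.

**Lemma 7.** Suppose that every operation $x$ of a complete execution obtains a set $S_x\ni x$ of operations invoked before $x$ returned. Suppose also that the pairs $(x,S_x)$ are totally ordered by $\prec$. Then this order respects real time, and $S_x-x$ is exactly the set of operations that precede $x$ in it.

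*Proof.* Let the operations be $x_1,\dots,x_c$ in this order. Their sets form a strictly increasing chain of $c$ nonempty subsets of a $c$-element set, so $|S_{x_j}|=j$. Since $S_{x_j}$ contains $x_1,\dots,x_j$, it equals $\{x_1,\dots,x_j\}$. If $p$ returns before $q$ is invoked, then $q\notin S_p$, so $p$ precedes $q$. ∎

# 4 The Write-and-f-array

If every operation $x$ calls `sort(x, {x})` on one object with parameters $(0,|U|)$, Lemma 7 already gives a limited-use write-and-f-array. We now make the cost of ordering independent of the number of operations. An ordinary snapshot object will locate each operation to within $P$ positions. We then sort separately in windows of width $O(P)$.

The $s$-th operation of thread $i$ is named $(i,s)$. Every set used below is a set of invoked operations or the complement of one; complementing, intersecting, and adding or removing the caller all preserve this property. We store such a set as a list of those operations with their arguments, together with a complement flag. Registers in this section are unbounded.

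## 4.1 Views

In a single-writer snapshot object, thread $i$ stores all of its operations and all *views* obtained by its earlier operations. An operation $x$ first updates this element, adding itself, and then scans. Its view is the set of all operations listed in the scan. It then chooses $B_x$ to be the smallest set containing $x$ among its own view and the views stored in the scan. This borrowing of views follows [2].

Number the operations in the order of their updates, and write $\operatorname{pos}(x)$ for the number of $x$. Let $[t]$ be the set of operations numbered at most $t$. Every view has this form, so $B_x=[b_x]$ with $b_x=|B_x|$.

**Lemma 8.** $b_x-P<\operatorname{pos}(x)\le b_x$.

*Proof.* The second inequality says that $x\in B_x$. The first is clear if the view of $x$ has fewer than $\operatorname{pos}(x)+P$ elements. Otherwise the scan of $x$ sees the $P$ updates that follow its own. They belong to the other $P-1$ threads, so two of them belong to the same thread. Between those two updates, that thread obtained a view that contains $x$ and has fewer than $\operatorname{pos}(x)+P$ elements. The second update published this view, so $x$ finds it. ∎

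## 4.2 Windows

Let $\mu_j=2Pj$ for $j\ge0$. *Boundary* $j$ has a floor object $\mathit{Floor}_j$ and a chain register $\mathit{Small}_j$ for sizes in $(\mu_j-P,\mu_j]$. *Window* $j$ is an instance of `sort` with parameters
$$(l_j,r_j)=(\max(0,\mu_j-P),\ \mu_{j+1}).$$
The objects with index $j$ use the ground set $\{1,\dots,P\}\times\{1,\dots,\mu_{j+1}\}$, which contains $[\mu_{j+1}]$. Operation $(i,s)$ has the label $(i,\ s\bmod 3P)$, so $K=3P^2$.

```
function place(x)
    obtain B by one update and one scan, as in Section 4.1
    let j satisfy  μ_j − P < |B| ≤ μ_j + P
    Floor_j.insert(x, B)
    if |B| ≤ μ_j then Small_j.write(B)
    if x ∈ Small_j.read() then                          // x goes down
        return Window_{j−1}.sort(x, Floor_j.scan() + x)
    return Window_j.sort(x, B)                          // x goes up
```

Nothing is ever written to $\mathit{Small}_0$, so no operation goes down at boundary 0. Let $E_x$ be the set that $x$ passes to its window.

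**Lemma 9.** The callers of each object have distinct labels, and the arguments of window $j$ fit $(l_j,r_j)$. If $p$ enters a window of smaller index than $q$ does, then $E_p\subseteq E_q-q$.

*Proof.* By Lemma 8, the operations at boundary $j$ have positions in $(\mu_j-2P,\mu_j+P]$. Within a range of $3P$ consecutive positions, the sequence numbers of one thread differ by less than $3P$. The labels at a boundary are therefore distinct.

If $x$ goes up at boundary $j$, then $b_x>\mu_j$, as in Observation 2. Hence
$$[\mu_j]\subseteq E_x\subseteq[\mu_j+P],\qquad \operatorname{pos}(x)>\mu_j-P. \tag{2}$$
If $x$ goes down at boundary $j$, then
$$[\mu_{j-1}]\subseteq E_x-x,\qquad E_x\subseteq[\mu_j]. \tag{3}$$
The first inclusion in (3) holds because every $y$ that inserts into $\mathit{Floor}_j$ has $b_y\ge\operatorname{pos}(y)>\mu_{j-1}$. The second holds because $E_x$ is contained in the set that $x$ read from $\mathit{Small}_j$, as in (1).

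Window $j$ receives the operations that go up at boundary $j$ or down at boundary $j+1$. By (2) and (3), their pairs fit $(l_j,r_j)$. Their positions lie in $(\mu_j-P,\mu_{j+1}]$, so their labels are distinct.

Now let $q$ enter window $j$ and let $p$ enter an earlier window. By (2) and (3), $E_p\subseteq[\mu_j]\subseteq E_q$. It remains to show that $q\notin E_p$. There are three cases.

- Suppose $q$ went down at boundary $j+1$. Then $\operatorname{pos}(q)>\mu_j$.
- Suppose $q$ went up at boundary $j$, and $p$ used an earlier boundary. Then $E_p\subseteq[\mu_j-P]$, while $\operatorname{pos}(q)>\mu_j-P$.
- Suppose $q$ went up and $p$ went down, both at boundary $j$. If $q$ inserted before $p$ scanned, then $q\notin E_p$. Otherwise $q$ read $\mathit{Small}_j$ after $p$ did. It thus read a superset of $E_p$ and was not in it. ∎

**Theorem 2.** For every $f$, a single-writer write-and-f-array has a deterministic wait-free linearizable implementation from one single-writer snapshot object and unboundedly many test-and-set bits and unbounded registers. Each operation performs one update, one scan and $O(\log^4P)$ further steps. The same holds for fetch-and-add.

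*Proof.* Every operation $x$, including a `read`, computes $S_x=\texttt{place}(x)$. By Theorem 1 and Lemma 9, the resulting pairs are totally ordered within each window. If $p$ enters an earlier window than $q$, then by Lemma 9 the hi of the first window's arguments is contained in the lo of the second window's arguments. So $S_p\subseteq S_q-q$.

Moreover, $S_x$ is contained in the union of the sets submitted to its window before $x$ returns. It therefore consists of operations already invoked. By Lemma 7, there is an order respecting real time in which $S_x-x$ is exactly the set of predecessors of $x$.

The caller takes the last write of each thread in $S_x$, or the initial value if there is none, and applies $f$. For fetch-and-add it sums the arguments in $S_x-x$. The step bound follows from Section 2 and Theorem 1 with $K=3P^2$. ∎

The following wait-free snapshots can be built from registers. For at most $M$ updates, there is one with $O(\log^2M\log P)$ steps per operation [10]. For unrestricted executions, there is one with amortized step complexity polylogarithmic in $P$ [13], and one with $O(P)$ worst-case step complexity [21]. Substituting them gives the next result.

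**Corollary 1.** From test-and-set bits and unbounded registers, the single-writer write-and-f-array, write-and-snapshot and fetch-and-add have deterministic wait-free implementations with any one of the following step complexities:

1. $O(\log^2M\log P+\log^4P)$ in the worst case, for at most $M$ operations;
2. polylogarithmic in $P$, amortized, in executions of any length;
3. $O(P)$ in the worst case, in executions of any length.

By [23], the third bound is optimal for fetch-and-add, and hence for write-and-snapshot and for general $f$.

# 5 Implementation with Small Registers

We now implement fetch-and-add modulo $2^w$, for at most $M\ge P$ operations, without storing any set explicitly. Let
$$U=(\{1,\dots,P\}\times\{1,\dots,M\})\cup\{*\},\qquad K=|U|,$$
and give the elements of $U$ distinct labels. Operation $x$ runs `sort(x, {x})` with parameters $(0,K)$.

Fix a complete execution. Let the *weight* $a(x)$ be the argument of operation $x$, or 0 if $x$ is never invoked. For the analysis, give $*$ the weight that makes $a(U)=0$, where the weight of a set is the sum of the weights of its elements. Then $a(\overline S)=-a(S)$ for every $S$. By Theorem 1 and Lemma 7, operation $x$ should return $a(S_x)-a(x)$.

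Outside the floor objects, a caller needs only three things from a set: its size, its weight, and whether *the caller itself* belongs to it. We show how to provide these.

## 5.1 A Compact Floor Object

Suppose the sets $V_y$ inserted into a floor object are comparable. We say that the object *has keys* if each inserting element $x$ knows, before inserting, a number $\kappa_x\in\{1,\dots,K\}$ such that
$$x\in V_y\iff\kappa_x\le|V_y|\qquad\text{for every insertion }(y,V_y)\text{ of the execution.} \tag{4}$$
Note that (4) also covers future insertions. In Init every inserted set equals $U$, so $\kappa_x=1$ works.

Given keys, we modify the tree of Section 2.3 in two ways. First, its leaves are indexed by pairs (key, label), in lexicographic order. Its depth remains $O(\log K)$. Second, a version no longer stores a set. Besides the indices of its two child versions, it stores

- the total weight of its inserting elements, and
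- the size and weight of its smallest inserted set, if there is one.

These fields can be computed from the same fields of the children, so the proof of Lemma 2 still applies.

**Lemma 10.** Let $c\ge1$ be a root version of a floor object with keys, and let $F$ be the set that it represents. Given $c$, one can compute $|F|$ and $a(F)$ in $O(\log K)$ steps. Within the same bound, any inserting element $x$ can decide whether $x\in F$.

*Proof.* Let $I$ be the set of inserting elements in this version, and let $V$ be its smallest inserted set. Then $F=V\setminus I$. By (4),
$$V\cap I=\{y\in I:\kappa_y\le|V|\}.$$
These are the elements of $I$ in a prefix of the leaves. The prefix is a union of $O(\log K)$ subtrees, whose versions are found by following child indices from the root. The index of a version is its number of elements, and their weight is stored with it. This gives the size and weight of $V\cap I$, which we subtract from those of $V$.

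Finally, $x\in F$ holds exactly when $\kappa_x\le|V|$ and $x\notin I$. The second condition is checked by following child indices to the leaf of $x$. ∎

Every input set of a split object is the complement of a scan of one particular floor object, which we call its *source*. The source is the Floor of the last ancestor at which the recursion went to Down, or Init if there is no such ancestor. This holds because a call that goes to Up passes on an input set of the parent. Every caller of a split object has inserted into its source.

We represent an input set by a *descriptor*, consisting of its size, its weight and the root version of the source. Chain registers store descriptors, and they compare only sizes. If the source has keys, Lemma 10 lets each caller test its own membership in any input set in $O(\log K)$ steps.

## 5.2 Finding the Keys

It remains to provide keys for the Floor of each split object. Build a balanced binary tree of intervals over the sizes $(l,r]$. Give each interval $J$ a chain register $X_J$, and let Top be the register of the root. Replace line 1 of `split` by the following code.

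```
for each interval J containing |B|, from the leaf up to the root
    X_J.write(B)
V ← Top.read()
J ← the root interval
while J is not a leaf
    let J0, J1 be the children of J, with the smaller sizes in J0
    if x ∈ X_J0.read() then J ← J0 else J ← J1
κ_x ← the only size in J
```

The accesses to Top are unchanged, so Section 3 still applies.

**Lemma 11.** The numbers $\kappa_x$ satisfy (4).

*Proof.* We first claim that whenever the search of $x$ is at $J$, the register $X_J$ holds a set containing $x$. This is true at the root. A move to $J_0$ preserves it, by the test. Suppose the search moves to $J_1$, and let $C\ni x$ be the set held by $X_J$ just before the test. Writes proceed upward, so $C$ had already been written to one child of $J$. That child is not $J_0$, because the test failed. So it is $J_1$, and the claim follows.

At the leaf, the claim gives an input set of size $\kappa_x$ that contains $x$. Input sets are comparable, so $\kappa_x\le|V_y|$ implies $x\in V_y$.

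Conversely, suppose $x\in V_y$. Let $C$ be the smaller of $V_y$ and $B_x$, so that $x\in C$. We show that $C$ was written to all intervals containing $|C|$ before the search of $x$ began. If $C=B_x$, then $x$ did this itself. Otherwise $V_y\subsetneq B_x$, so $y$ read $V_y$ from Top before $x$ wrote $B_x$ there. The call that put $V_y$ into Top had by then written it to all its other intervals.

Consequently the search never moves to $J_1$ when $|C|\in J_0$. Hence $\kappa_x\le|C|\le|V_y|$. ∎

**Theorem 3.** For every $M\ge P$, fetch-and-add modulo $2^w$ for at most $M$ operations has a deterministic wait-free linearizable implementation with $O(\log^4M)$ worst-case step complexity. It uses $M^{O(1)}$ test-and-set bits and $M^{O(1)}$ registers of $O(w+\log M)$ bits.

*Proof.* Init has keys. If the source of a split object has keys, then all membership tests in that object can be performed, and Lemma 11 gives keys for its own Floor. By induction from the top of the recursion, every floor object has keys and every descriptor is correct. Thus the compact algorithm carries out `sort` exactly.

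On the way back from the recursion only weights are needed. When Down returns a set $S\ni x$, the weight of $\overline S+x$ is $a(x)-a(S)$. So $x$ obtains $a(S_x)$ and returns $a(S_x)-a(x)$, which is correct by Theorem 1 and Lemma 7.

Finding a key takes $O(\log K)$ chain register operations and membership tests, or $O(\log^2K)$ steps in total. A level of the recursion therefore still costs $O(\log^3K)$ steps, and $K\le M^2+1$. Each register holds a constant number of weights and integers of magnitude $K^{O(1)}$. The recursion tree is binary and has depth $O(\log K)$, so it has $K^{O(1)}$ nodes. Each node uses $K^{O(1)}$ base objects. ∎

# 6 Extensions and Open Problems

Theorem 2 gives each operation the set of its predecessors with their arguments. It therefore applies to every deterministic object whose state after a collection of operations does not depend on their order. This includes all commuting read-modify-write objects of [4]. Theorem 3 holds for any abelian group whose elements fit in $w$ bits. With one operation per thread, the sets of Lemma 7 are also valid outputs of an immediate snapshot [15], which can thus be obtained from test-and-set and large registers in $O(\log^4P)$ steps.

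Test-and-set is used only at comparators, where at most two calls meet, one on each wire. Tromp and Vitányi [24] give a linearizable two-thread test-and-set from constant-size registers, with $O(1)$ expected steps per call against a strong adaptive adversary. Our correctness proofs and step counts hold for every schedule and every outcome of the bits. We can therefore substitute their algorithm at each comparator.

**Corollary 2.** For every $M\ge P$, fetch-and-add modulo $2^w$ for at most $M$ operations has a randomized implementation from $M^{O(1)}$ read/write registers of $O(w+\log M)$ bits. It is always linearizable, and each operation takes $O(\log^4M)$ expected steps against a strong adaptive adversary.

No such bound is possible for CAS, even with one operation per thread, because randomized consensus from registers needs $\Omega(P^2)$ expected steps in total against this adversary [11].

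Several questions remain open.

- With one operation per thread, the step complexity of fetch-and-add from test-and-set now lies between $\Omega(\log P)$ [22] and $O(\log^4P)$. What is its exact order?
- Lemma 10 uses subtraction. Can small registers support every associative $f$, for example the maximum, in polylogarithmic steps?
- A swap operation must identify its immediate predecessor, which the set $S_x$ does not reveal. Can limited-use swap be implemented from test-and-set in polylogarithmic steps?

# References

1. R. Obryk. Write-and-f-array: implementation and an application. arXiv:1407.6153, 2014.
2. Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, N. Shavit. Atomic snapshots of shared memory. *J. ACM* 40, 1993.
3. Y. Afek, E. Weisberger. The instancy of snapshots and commuting objects. *J. Algorithms* 30, 1999.
4. Y. Afek, E. Weisberger, H. Weisman. A completeness theorem for a class of synchronization objects. *PODC*, 1993.
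5. D. Alistarh, J. Aspnes, K. Censor-Hillel, S. Gilbert, M. Zadimoghaddam. Optimal-time adaptive strong renaming, with applications to counting. *PODC*, 2011.
6. D. Alistarh, J. Aspnes, S. Gilbert, R. Guerraoui. The complexity of renaming. *FOCS*, 2011.
7. J. Aspnes. Notes on Theory of Distributed Systems, section "Implementations using stronger base objects". arXiv:2001.04235.
8. J. Aspnes. A one-bit swap object using test-and-sets and a max register. arXiv:1210.6286, 2012.
9. J. Aspnes, H. Attiya, K. Censor-Hillel. Polylogarithmic concurrent data structures from monotone circuits. *J. ACM* 59, 2012.
10. J. Aspnes, H. Attiya, K. Censor-Hillel, F. Ellen. Limited-use atomic snapshots with polylogarithmic step complexity. *J. ACM* 62, 2015, and its erratum.
11. H. Attiya, K. Censor. Tight bounds for asynchronous randomized consensus. *J. ACM* 55, 2008.
12. H. Attiya, O. Rachman. Atomic snapshots in $O(n\log n)$ operations. *SIAM J. Comput.* 27, 1998.
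13. M. A. Baig, D. Hendler, A. Milani, C. Travers. Long-lived snapshots with polylogarithmic amortized step complexity. *PODC*, 2020.
14. K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
15. E. Borowsky, E. Gafni. Immediate atomic snapshots and fast renaming. *PODC*, 1993.
16. L. Dhulipala, M. Kripner, G. Žužić. The FIFO queue is in Common2. arXiv:2612.22825, 2026.
17. F. Ellen, V. Ramachandran, P. Woelfel. Efficient fetch-and-increment. *DISC*, 2012.
18. F. Ellen, P. Woelfel. An optimal implementation of fetch-and-increment. *DISC*, 2013.
19. M. Herlihy. Wait-free synchronization. *ACM TOPLAS* 13, 1991.
20. M. Herlihy, J. Wing. Linearizability: a correctness condition for concurrent objects. *ACM TOPLAS* 12, 1990.
21. M. Inoue, T. Masuzawa, W. Chen, N. Tokura. Linear-time snapshot using multi-writer multi-reader registers. *WDAG*, 1994.
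22. P. Jayanti. A time complexity lower bound for randomized implementations of some shared objects. *PODC*, 1998.
23. P. Jayanti, K. Tan, S. Toueg. Time and space lower bounds for nonblocking implementations. *SIAM J. Comput.* 30, 2000.
24. J. Tromp, P. Vitányi. Randomized two-process wait-free test-and-set. *Distributed Computing* 15, 2002.
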